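# Tight Upload–Download Bounds for Linear Secure and Private Matrix Multiplication with a Reusable Upload

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidential matrix $A$ is secret shared among $N$ servers that hold public matrices $B_1,\dots,B_M$. A user retrieves $AB_\theta$ while hiding $\theta$ from each server. Chang and Tandon gave an achievable upload–download tradeoff for this problem and asked for a converse. We study the case where the upload is reusable, meaning that the queries are independent of the shares, as they are in their scheme. Let $A$ be secure against any $X$ servers, and write the upload cost as $U=uN/(N-X)$. We prove that every linear scheme with $u\le N-X$ has download cost
$$D\ \ge\ \frac{N}{N-X}\Big(1+\frac1u+\dots+\frac1{u^{M-1}}\Big),$$
and that the bound at $u=N-X$ persists for larger $u$. A new scheme approaches this bound whenever $u=t/k$ with $1\le k\le t\le N-X$, and on the whole interval $1<u$, $8u^2/(u-1)<N-X$. For every $M$, this determines the optimal linear download at each upload cost used by Chang and Tandon. It also determines the entire linear tradeoff when $N\le X+3$.

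## I. Introduction

Outsourcing a matrix product can expose both the data of a user and the task that the user cares about. Secret sharing protects the data [2], and private information retrieval (PIR) hides the choice of an item from a library [10]. Kim and Lee [3] asked for both protections at once: the user multiplies a confidential $A$ by a privately chosen member of $\{B_1,\dots,B_M\}$.

Chang and Tandon [1] studied the communication that this requires. For non-colluding servers, they achieved the (upload, download) pairs
$$\Big(\frac N{K-1},\ \frac K{K-1}\sum_{i=0}^{M-1}\Big(\frac KN\Big)^i\Big),\qquad K=2,\dots,N, \tag{1}$$
and left the converse open. Jia and Jafar [4] achieved $\big(\frac N{K-1},\frac N{N-K}\big)$ for $K<N$, which is better when $M$ is large. Other constructions [5]–[8] concentrate on recovery thresholds and flexible partitioning. Converses for a variant with side information appear in [9].

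The closest lower bounds come from PIR. Banawan and Ulukus [11] found the optimal download from MDS coded storage without security, and [12] extended this to a class of non-MDS codes. Jia, Sun and Jafar [13] bounded the download from secure storage of unrestricted size. With non-colluding servers, they showed that their bound is tight for $N\le3$ and as $M\to\infty$. These bounds do not account for security and share size together.

*Main Contributions:* We consider linear schemes whose queries are independent of the shares. In this class, the optimal replacement for (1) is
$$\Big(\frac N{K-1},\ \frac N{N-1}\sum_{i=0}^{M-1}\Big(\frac{K-1}{N-1}\Big)^i\Big),\qquad K=2,\dots,N. \tag{2}$$
Memory sharing between the points (2) is in general not optimal. They lie on a smooth lower bound, which we also attain at many intermediate points and, for large $N$, on an interval. The results extend to security of $A$ against $X$ colluding servers.

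## II. Problem Formulation

Let $\mathbb F$ be a finite field with $q$ elements. The matrices $A\in\mathbb F^{d_1\times d_2}$ and $B_1,\dots,B_M\in\mathbb F^{d_2\times d_3}$ are independent and uniform. Fix $1\le X<N$ and put $N'=N-X$. The setting of [1] is $X=1$.

Server $n$ receives a share $\widetilde A_n$, computed from $A$ and an independent uniform mask $R$ without using $\theta$. It then receives a query $Q_n$. Its answer $Z_n$ is a function of $(\widetilde A_n,Q_n,B_{[1:M]})$, with a length determined by $Q_n$. A scheme must satisfy four constraints.

**Security Constraint:** Any $X$ shares are jointly independent of $A$.

**Privacy Constraint:** For each $n$, the distribution of $Q_n$ does not depend on $\theta$.

**Decodability Constraint:** $AB_\theta$ is a function of $\theta$, the queries and the answers.

**Reusability Constraint:** For each $\theta$, the tuple $(Q_1,\dots,Q_N)$ is independent of $(A,R,B_{[1:M]})$.

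The last constraint is not imposed explicitly in [1], but the schemes of [1] and [4] satisfy it. It allows one upload to serve any number of retrievals, including retrievals by users who never saw $A$ or $R$. Under it, the first two constraints imply the security and privacy constraints of [1].

The upload cost $U$ is the number of symbols in all shares, divided by $d_1d_2$. The download cost $D$ is the expected number of symbols in all answers, divided by $d_1d_3$. This is the accounting that yields (1).

We use two classes of schemes.

- A scheme is *linear* if the shares are linear in $(A,R)$ and, for fixed queries, $Z_n$ is bilinear in $\widetilde A_n$ and $B_{[1:M]}$ and the decoder is linear. Any partitioning of the matrices is allowed.
- A scheme is *row-coded* if $\widetilde A_n=P_nA+P_n'R$ for fixed matrices $P_n,P'_n$, where $R$ has $d_2$ columns. Its answers and decoder may be arbitrary functions.

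The schemes behind (1) belong to both classes. Let $D^*(U)$ be the infimum of $D$ over all $d_1$ and all linear schemes with upload cost at most $U$. Running two schemes on disjoint sets of rows mixes their costs [1, Lemma 1]. This is called memory sharing.

## III. Main Results and Discussion

Throughout, we write
$$u=\frac{N'}{N}\,U,\qquad f(u)=1+u^{-1}+\dots+u^{-(M-1)}.$$

**Theorem 1.** *Suppose that either*

1. *$u=t/k$ for integers $1\le k\le t\le N'$, or*
2. *$u>1$ is rational and $8u^2/(u-1)<N'$.*

*Then for all $\mathbb F,M,d_2,d_3$ and $\varepsilon>0$, and a suitable $d_1$, some scheme that is both linear and row-coded has*
$$U=\frac N{N'}\,u,\qquad D\le\frac N{N'}\,f(u)+\varepsilon .$$

**Theorem 2.** *Consider a scheme that is linear, or is row-coded with $d_2\ge Md_3$. Then $u\ge1$ and*
$$D\ge\frac N{N'}\,f(\min\{u,N'\}).$$
*If $N'\le3$, then $f$ may be replaced by its piecewise linear interpolation at the points $t/k$, $1\le k\le t\le N'$.*

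Continuity and memory sharing give the following consequence.

**Corollary 1.** *We have $D^*(U)=\frac N{N'}f(\min\{u,N'\})$ at every point in case 1, for every real $u>1$ with $8u^2/(u-1)<N'$, and for every $u\ge N'$. If $N\le X+3$, then $D^*$ is linear between consecutive points of case 1, and so is known for all $U$.*

**Remark 1.** Taking $X=1$, $t=N-1$ and $k=K-1$ gives (2). For $K<N$ and every finite $M$, this is strictly below both (1) and the cost in [4]. The other choices of $t$ improve on [4] even as $M\to\infty$. The table gives the download costs for $N=4$ and $X=1$.

| $U$ | $4/3$ | $2$ | $8/3$ | $4$ |
|---|---|---|---|---|
| $M=2$, memory sharing over [1], [4] | $8/3$ | $5/2$ | $7/3$ | $2$ |
| $M=2$, $D^*(U)$ | $8/3$ | $20/9$ | $2$ | $16/9$ |
| $M\to\infty$, memory sharing over [1], [4] | $\infty$ | $4$ | $10/3$ | $2$ |
| $M\to\infty$, $D^*(U)$ | $\infty$ | $4$ | $8/3$ | $2$ |

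**Remark 2.** For $N'>32$, the interval in Corollary 1 contains $1+32/N'<u<N'/16$. Hence for fixed $X$ and $U>1$, the value $D^*(U)$ is known exactly for all large $N$. For $M\ge2$ it is strictly convex on this interval, so no finite list of corner points describes the tradeoff.

**Remark 3.** Theorem 2 needs restrictions of both kinds. Without reusability, the owner of $A$ can share $(0,\dots,A,\dots,0)$ with $A$ in a secret random position, and use the query to rotate the library accordingly. This gives $D=N/N'$ at $U=MN/N'$. With a nonlinear decoder and $d_1\gg Md_2=Md_3$, the user can download $A$ and the whole library at a cost close to $N/N'$, and multiply locally.

### A. Illustrative Example: $(N=4,\ M=2,\ X=1,\ U=2)$

For these parameters, [1] obtains $D=21/8$. We obtain $20/9$.

Cut $A$ into 18 row blocks, in three batches of six. Each batch is combined with three fresh random blocks into a triple of quadratics,
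$$c(x)=\begin{bmatrix}R_1+R_3x^2+A_1x+A_2x^2\\ R_2+R_3x+A_3x+A_4x^2\\ R_3+A_5x+A_6x^2\end{bmatrix}.$$
Server $n$ receives the nine values at a point $x_n$, so $U=36/18=2$. The scheme uses the map
$$E(x):(c_1,c_2,c_3)\mapsto(c_1-x^2c_3,\ c_2-xc_3,\ c_3)$$
in two ways.

*Desired matrix.* The server applies $E(x_n)$ first, which turns every mask into a constant. The first two entries of $E(x)c(x)$ are
$$R_1+A_1x+A_2x^2-A_5x^3-A_6x^4,\qquad R_2+A_3x+(A_4-A_5)x^2-A_6x^3 .$$
Their values at four points determine $A_1,\dots,A_6$: interpolate the second, and then the first. So six suitable combinations of the nine entries suffice. Over a large field, six random combinations almost always suffice too. Let $\delta$ denote any one of them, multiplied by $B_\theta$.

*Undesired matrix.* Here the order is reversed. Six random combinations of the nine quadratics, multiplied by the undesired matrix, form two triples $v$ of quadratics. The server applies $E(x_n)$ to each triple, adds one desired symbol, and returns the values at $x_n$ of
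$$v_1-x^2v_3,\qquad v_2-xv_3,\qquad v_3+\delta .$$
From the first two, the user interpolates the cubics $v_2-xv_3$ and $v_1-xv_2$. These determine $v_3$ up to an additive constant, which merges with the mask in $\delta$.

The other four desired symbols are sent alone. Each server returns ten blocks, so $D=40/18=20/9$. In either order the server sees a uniform $6\times9$ coefficient matrix, so it learns nothing about $\theta$.

## IV. Proof of Theorem 1

We may work over any finite extension $\mathbb E$ of $\mathbb F$, by reading $[\mathbb E:\mathbb F]$ rows of $A$ as one row over $\mathbb E$. The $B_m$ have entries in $\mathbb F$, so this preserves the costs and both classes of schemes. We therefore choose all constants in the algebraic closure $\overline{\mathbb F}$, and then take a large $\mathbb E$ containing them. Fix distinct points $x_1,\dots,x_N$.

An *aligned system* of rate $r=k/t$, where $1\le k\le t$ and $s=t-k$, consists of two objects:

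- a $t\times s$ polynomial matrix $\Psi(x)$ of degree at most $a$, with every $\Psi(x_n)$ of rank $s$;
- a linear code $C\subseteq(\mathbb E^\alpha)^N$ of dimension $(X+rN')\alpha$, which contains the evaluations of all $\mathbb E^\alpha$-valued polynomials of degree less than $a+X$.

We view $c\in C^t$ as a tuple of matrices $c_n\in\mathbb E^{t\times\alpha}$, with one codeword per row. The system must have the following property.

**(A)** If $c\in C^t$ and $c_n=\Psi(x_n)\delta_n$ for all $n$, then $\delta_n=z(x_n)$ for a polynomial matrix $z$ of degree less than $X$.

We first turn an aligned system into a scheme with $u=1/r$, and then construct the systems. The pattern of sums below follows [10], [11]. Placing the masks inside the interference is the aim of cross-subspace alignment [4], [13]. Reading only part of each share is the idea of communication efficient secret sharing [14].

### A. From an aligned system to a scheme

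Choose a constant $t\times k$ matrix $L$ such that every $\Lambda_n=[\,L\mid\Psi(x_n)\,]$ is invertible. Put
$$E_n=\Lambda_n^{-1},\qquad \ell=t^M,\qquad h=r\ell=kt^{M-1}.$$
Let $\bar\Lambda_n$ and $\bar E_n$ be the $\ell\times\ell$ block diagonal matrices with blocks $\Lambda_n$ and $E_n$.

**Phase 1** *(Secure Upload):* Define the mask space
$$\mathcal R=\{(\bar\Lambda_nz(x_n))_n:\ z\text{ is an }\ell\times\alpha\text{ polynomial matrix of degree}<X\}.$$
It is a subspace of $C^\ell$ of dimension $X\ell\alpha$. Fix a complement $\mathcal D$, which has dimension $N'h\alpha$.

Cut $A$ into $N'h\alpha$ row blocks and use them as coordinates in a basis of $\mathcal D$. Use independent uniform blocks as coordinates in a basis of $\mathcal R$. Server $n$ receives component $n$ of the sum, an $\ell\times\alpha$ array $\widetilde A_n$ of blocks.

Any $X$ values of $z$ are jointly uniform and each $\bar\Lambda_n$ is invertible, so security holds. The upload cost is $N\ell/(N'h)=(N/N')u$.

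**Phase 2** *(Private Download):* For each nonempty $J\subseteq[1:M]$, create $k^{M-|J|+1}s^{|J|-1}$ *slots* of type $J$, with $0^0=1$. By the binomial theorem, each $m$ lies in the type of exactly $h$ slots, and there are $hf(u)$ slots in total.

A query consists of $h\times\ell$ matrices $Q_{n,1},\dots,Q_{n,M}$. The rows of $Q_{n,m}$ are indexed by the slots whose type contains $m$. For each slot, of type $J$ say, server $n$ returns the sum over $m\in J$ of the corresponding rows of $Q_{n,m}\widetilde A_nB_m$. Here $Q_{n,m}$ combines rows of the array, and $B_m$ multiplies each block. A slot costs $\alpha$ blocks, so the download cost is $(N/N')f(u)$.

Given $\theta$, partition the slots whose type is not $\{\theta\}$ into *groups*. A group consists of $k$ slots of a type $J\not\ni\theta$, followed by $s$ slots of type $J\cup\{\theta\}$. The slot counts allow this exactly. For $m\ne\theta$, the slots whose type contains $m$ form a union of groups. Let $E_{n,m}$ be the $h\times h$ matrix that acts as $E_n$ on each of these groups.

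The user draws independent uniform $h\times\ell$ matrices $\Gamma_1,\dots,\Gamma_M$ and sets
$$Q_{n,\theta}=\Gamma_\theta\bar E_n,\qquad Q_{n,m}=E_{n,m}\Gamma_m\quad(m\neq\theta). \tag{3}$$
For each $n$, these are $M$ independent uniform matrices, whatever $\theta$ is. They are also independent of the shares. So privacy and reusability hold.

*Decoding.* Call $\Gamma$ *good* if the only $c\in C^\ell$ for which $(\Gamma\bar E_nc_n)_n$ is the evaluation of a polynomial of degree less than $X$ are those in $\mathcal R$. Every element of $\mathcal R$ has this property. So goodness means that the induced map from $\mathcal D$ to $(\mathbb E^{h\times\alpha})^N$ modulo such evaluations is injective. Both spaces have dimension $N'h\alpha$. Hence goodness is the nonvanishing of a determinant of degree at most $N'h\alpha$ in the entries of $\Gamma$.

The block diagonal matrix with blocks $[\,I_k\mid0\,]$ is good. Indeed, suppose that $c\in C^t$ and $E_nc_n=\begin{bmatrix}z(x_n)\\ \delta_n\end{bmatrix}$ with $\deg z<X$. Then $c_n-Lz(x_n)=\Psi(x_n)\delta_n$. By (A), $\delta_n$ is also the evaluation of a polynomial of degree less than $X$, so $c$ is a mask. By the Schwartz–Zippel lemma, a uniform $\Gamma$ is therefore bad with probability at most $\varepsilon_0=N'h\alpha/|\mathbb E|$.

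Suppose that $\Gamma_\theta$ is good. Entry by entry of the blocks, $c^{(m)}=(\widetilde A_nB_m)_n$ lies in $C^\ell$, and $AB_\theta$ is the $\mathcal D$-component of $c^{(\theta)}$. The answers are linear in $(c^{(1)},\dots,c^{(M)})$. So a linear decoder exists if vanishing answers force $c^{(\theta)}\in\mathcal R$.

Assume that all answers vanish, and put $\delta_n=\Gamma_\theta\bar E_nc_n^{(\theta)}$. The rows of $\delta_n$ in slots of type $\{\theta\}$ are zero. In a group, (3) shows that server $n$ returns
$$E_nv_n+\begin{bmatrix}0\\ \delta'_n\end{bmatrix}=E_n\big(v_n+\Psi(x_n)\delta'_n\big).$$
Here $v\in C^t$ consists of the group's rows of $\sum_{m\in J}\Gamma_mc^{(m)}$, and $\delta_n'$ consists of its $s$ rows of $\delta_n$. By (A), $\delta'_n$ is the evaluation of a polynomial of degree less than $X$. The same then holds for all of $\delta_n$, and goodness gives $c^{(\theta)}\in\mathcal R$.

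*Removing the error.* If $Q_{n,m}\bar\Lambda_n$ is bad for some $m$, replace the query to server $n$ by a request for all of $\widetilde A_nB_1,\dots,\widetilde A_nB_M$. This rule depends only on that server's query, so privacy is unaffected.

If $\Gamma_\theta$ is bad, every server receives this request, and the user learns $c^{(\theta)}$ outright. Otherwise the new answers determine the original ones, and decoding proceeds as above. The expected download cost grows by at most $M^2U\varepsilon_0$, which is below $\varepsilon$ for large $\mathbb E$.

### B. Aligned systems in case 1

We use an explicit pair of dual minimal bases, in the sense of Forney [15].

**Lemma 1.** *For $a\ge1$ and $b\ge0$, there are an $a\times(a+b)$ polynomial matrix $\kappa$ of degree at most $b$, and an $(a+b)\times b$ polynomial matrix $\Psi$ of degree at most $a$, with the following properties.*

- *Both have full rank at every point, and $\kappa\Psi=0$.*
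- *A nonzero polynomial column $v$ with $\kappa v=0$ equals $\Psi z$ for a polynomial $z$ of degree $\deg v-a$.*
- *A nonzero polynomial row $y$ with $y\Psi=0$ equals $z\kappa$ for a polynomial $z$ of degree $\deg y-b$.*

**Proof:** Take an MDS code of length $a+b$ and dimension $a$. It has codewords $\mu_i$ with support exactly $[i:i+b]$, for $1\le i\le a$. Its dual has codewords $\nu_j$ with support exactly $[j:j+a]$, for $1\le j\le b$. Set
$$\kappa_{il}=\mu_{il}\,x^{l-i},\qquad \Psi_{lj}=\nu_{jl}\,x^{j+a-l}.$$
Then $(\kappa\Psi)_{ij}=x^{j+a-i}\langle\mu_i,\nu_j\rangle=0$.

The first $a$ columns of $\kappa$ and the last $b$ rows of $\Psi$ are triangular with nonzero constant diagonals. This gives full rank at every point. It also shows that the rational vector $z$ in $v=\Psi z$, or in $y=z\kappa$, is polynomial. Finally, the coefficient of $x^a$ in $\Psi$ and the coefficient of $x^b$ in $\kappa$ have full rank, which gives the degrees. ∎

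Let $k\le t\le N'$. Apply Lemma 1 with $a=k$ and $b=t-k$, and take $\alpha=t$. A codeword of $C$ is specified by polynomials $v_1,\dots,v_t$ of degree less than $k+X$ and $w_1,\dots,w_{N'-t}$ of degree less than $k$. Its $i$th symbol at server $n$ is
$$v_i(x_n)+w_{n-i+1}(x_n),$$
where $w_j=0$ for $j\notin[1:N'-t]$.

Each $v_i$ appears alone at $t+X$ servers, and each $w_j$ appears at $t$ distinct servers. So a codeword determines its polynomials, and
$$\dim C=(k+X)t+k(N'-t)=(X+rN')t .$$

To check (A), let $c\in C^t$, so that each $v_i$ and $w_j$ is now a column of length $t$. The hypothesis of (A) gives $\kappa(x_n)c_n=0$ for all $n$. The polynomial $\kappa v_i$ has degree less than $t+X$ and vanishes at $t+X$ points, so it is zero. Then $\kappa w_j$ has degree less than $t$ and vanishes at $t$ points, so it is zero too. By Lemma 1, $w_j=0$ and $v_i=\Psi z_i$ with $\deg z_i<X$. This proves (A).

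### C. Aligned systems in case 2

Here we work over $\overline{\mathbb F}$ and use the following theorem on noncommutative rank [16].

**Fact.** *Let $T_1,\dots,T_N:Y\to Y'$ be linear maps between nonzero finite-dimensional spaces over an algebraically closed field. Suppose that every subspace $W\subseteq Y$ satisfies*
$$\dim\sum_nT_nW\ge\frac{\dim Y'}{\dim Y}\dim W .$$
*Then $\sum_nT_n\otimes G_n$ is bijective for some matrices $G_n$ of a common size.*

The theorem is usually stated for $\dim Y=\dim Y'$. The form above follows by applying that case to the tensor products of the $T_n$ with all $\dim Y\times\dim Y'$ matrix units.

*Step 1: parameters.* Put $r=1/u$, so that $r(1-r)>8/N'$. In particular, $N'>32$ and $1/r<N'/8$. Set
$$a=\lfloor rN'/2\rfloor,\quad d=\lfloor a/r\rfloor-a,\quad e=N'-a-1,\quad p=\max\{a,d\}+1 .$$
Then $3N'/8-1<a+d\le N'/2$. Hence $3N'/16<p\le N$ and $e-d>15N'/32$, which gives
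$$\frac1p+\frac1{e-d}<r(1-r). \tag{4}$$

Take a block diagonal sum $(\kappa^0,\Psi^0)$ of pairs from Lemma 1, with this $a$ and with $b\in\{d,d+1\}$. Choose the multiplicities so that the average of $b$ is $a/r-a$. The matrices then have sizes $k\times t$ and $t\times s$, with $k/t=r$.

*Step 2: choosing $\Psi$.* For a $t\times s$ matrix $\Psi$ of degree at most $a$, let $Y_j$ be the space of polynomial rows $y$ of degree at most $j$ with $y\Psi=0$. Counting equations gives $\dim Y_j\ge(j+1)k-as$. Call $\Psi$ *regular* if every $\Psi(x_n)$ has rank $s$, and
$$Y_{d-1}=0,\qquad \dim Y_j=(j+1)k-as\quad(d\le j\le e).$$
These conditions are Zariski open, and $\Psi^0$ satisfies them by Lemma 1. Let $K_n$ be the left kernel of $\Psi(x_n)$, which has dimension $k$.

We claim that a regular $\Psi$ can be chosen with $(K_1,\dots,K_p)$ in any prescribed dense open set of $p$-tuples of $k$-dimensional subspaces. If $p=a+1$, this holds because $\Psi(x_1),\dots,\Psi(x_p)$ can be prescribed freely.

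If $p=d+1$, let $\kappa$ vary over the matrices with the same row degree bounds as $\kappa^0$. Then $\kappa(x_1),\dots,\kappa(x_p)$ can be prescribed freely. The system $\kappa v=0$, $\deg v\le a$, has $(a+1)t$ unknowns and $(a+1)t-s$ equations. At $\kappa^0$ its solutions are spanned by the $s$ columns of $\Psi^0$, so the equations are independent. By Cramer's rule, $\Psi^0$ extends to a rational function $\Psi(\kappa)$ with $\kappa\Psi(\kappa)=0$. On an open set containing $\kappa^0$, the matrix $\Psi(\kappa)$ is regular and $K_n$ is the row space of $\kappa(x_n)$. This proves the claim.

We now use a dimension count of the kind used for dimension expanders [17]. Fix a subspace $W$ of dimension $w$, and let $\max\{0,w+k-t\}\le m\le\min\{w,k\}$. The $k$-dimensional subspaces that meet $W$ in dimension at least $m$ form a Schubert variety of codimension $m(m+t-w-k)$. The choices of $W$ form a variety of dimension $w(t-w)$. So we can choose a regular $\Psi$ such that, for every $W$,
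$$p\,m(m+t-w-k)\le w(t-w),\qquad\text{where } m=\min_{n\le p}\dim(W\cap K_n). \tag{5}$$

*Step 3: expansion.* Let $0<w<t$ and $\omega=w/t$, and define $\eta$ by $m=rw-\eta w(1-\omega)$. Then (5) reads
$$\big(r-\eta(1-\omega)\big)\big(1-r-\eta\omega\big)\le1/p .$$
By (4), this forces $\eta>0$. The left side is then at least $r(1-r)-\eta$, so (4) gives $(e-d)\eta\ge1$.

Let $Y_j(W)$ consist of the elements of $Y_j$ whose coefficients lie in $W$. Evaluation at $x_n$ maps $Y_j(W)$ into $W\cap K_n$, with kernel $(x-x_n)Y_{j-1}(W)$. Since $Y_{d-1}=0$,
$$\dim Y_d(W)\le\min\{w,\dim Y_d\}\le\omega\dim Y_d+w(1-\omega).$$
Evaluating at the $n$ that attains $m$, we obtain
$$\dim Y_e(W)\le\dim Y_d(W)+(e-d)m\le\omega\big(\dim Y_d+(e-d)k\big)=\omega\dim Y_e. \tag{6}$$
The bound $\dim Y_e(W)\le\omega\dim Y_e$ is trivial for $w\in\{0,t\}$.

*Step 4: the code.* Let $\pi_n=\prod_{n'\ne n}(x_n-x_{n'})^{-1}$. Then $\sum_n\pi_ng(x_n)=0$ for every polynomial $g$ of degree at most $N-2$. Define $T_n$ on $Y_e$ by $T_ny=\pi_ny(x_n)$.

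Since $e<N$, an element of $Y_e$ whose $N$ values lie in $W$ belongs to $Y_e(W)$. So (6) gives the hypothesis of the Fact. We obtain $\beta\times\alpha$ matrices $G_n$ with $\sum_nT_n\otimes G_n$ bijective. As $\dim Y_e=N'k-at$, we have $\beta=(rN'-a)\alpha$.

Let $C$ consist of the words $(v(x_n)+\xi G_n)_n$, where $v$ is a polynomial row of degree less than $a+X$ and $\xi$ is a row of length $\beta$. To check (A), suppose that
$$v(x_n)+\xi G_n=\Psi(x_n)\delta_n\quad\text{for all }n,$$
where $v$ and $\xi$ now have $t$ rows. For $y\in Y_e$ we have $y\Psi=0$ and $\deg(yv)\le N-2$. Hence $\sum_n\pi_ny(x_n)\xi G_n=0$. So $\xi$ annihilates the image of $\sum_nT_n\otimes G_n$, and $\xi=0$. The case $\delta=0$ also shows that $\dim C=(a+X)\alpha+\beta=(X+rN')\alpha$.

Each column of $(v(x_n))_n$ now lies in two spaces. The first is the space $\mathcal V$ of evaluations of polynomial columns of degree less than $a+X$. The second is $\mathcal W=\bigoplus_n\operatorname{im}\Psi(x_n)$.

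The annihilator of $\mathcal V$ consists of the tuples $(\pi_ny(x_n))_n$ with $\deg y\le e$. Such a tuple annihilates $\mathcal W$ exactly when $y\Psi=0$, because $\deg(y\Psi)<N$. So $\mathcal V+\mathcal W$ has codimension $\dim Y_e$, and
$$\dim(\mathcal V\cap\mathcal W)=(a+X)t+Ns-Nt+(N'k-at)=Xs .$$
The evaluations of $\Psi z$ with $\deg z<X$ already fill this dimension. This proves (A), and with it Theorem 1. ∎

## V. Proof of Theorem 2

The plan is to set $X$ shares to zero, split the remaining code into layers of uniform redundancy, and run the PIR recursion of [10], [11] on all layers at once. Removing $X$ servers in this way is also the first step of the converse in [13].

Logarithms are to base $q$, and $\dim W=\log|W|$ for a finite abelian group $W$. Given homomorphisms $g_1,\dots,g_{N'}$ on a finite abelian group $V\neq0$, put $\sigma(W)=\sum_n\dim g_n(W)$. Call $V$ *balanced with ratio $\rho$* if $\sigma(W)\ge\rho\dim W$ for every subgroup $W$, with equality for $W=V$. Homomorphisms act on tuples entrywise.

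The next lemma is an entropy form of a discrete Brascamp–Lieb inequality [18]. We include a proof by a doubling argument in the style of [19].

**Lemma 2.** *If $V$ is balanced with ratio $\rho$ and $Y$ is uniform on $V^j$, then every $Z$ satisfies $\sum_nI(g_nY;Z)\le\rho\,I(Y;Z)$.*

**Proof:** For a random element $\xi$ of $V$, let $F(\xi)=\rho H(\xi)-\sum_nH(g_n\xi)$. We first show that $F\le0$.

Among the maximizers of $F$, choose $\xi$ of largest entropy, and let $\xi'$ be an independent copy. The chain rule, together with $H(g_n\xi\mid g_n(\xi+\xi'))\ge H(g_n\xi\mid\xi+\xi')$, gives
$$2F(\xi)\le F(\xi+\xi')+F(\xi\mid\xi+\xi').$$
The last term is an average of values of $F$. So $\xi+\xi'$ is also a maximizer, and
$$H(\xi+\xi')\le H(\xi)=H(\xi+\xi'\mid\xi').$$
Thus $\xi+\xi'$ is independent of $\xi'$, and the law of $\xi$ is invariant under differences of points in its support. Hence $\xi$ is uniform on a coset of a subgroup $W$, and $F(\xi)=\rho\dim W-\sigma(W)\le0$.

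Now apply $F\le0$ to each entry of $Y$, conditioned on $Z$ and the earlier entries. Summing gives $\rho H(Y\mid Z)\le\sum_nH(g_nY\mid Z)$. Subtracting this from $\rho H(Y)=\sum_nH(g_nY)$ proves the lemma. ∎

**Proposition 1.** *Let $S_1,\dots,S_M$ be independent and uniform on $V^\tau$. Let $\Phi$ be a homomorphism on $V^\tau$ with $\dim\Phi(W^\tau)\ge\gamma\dim W$ for all subgroups $W\subseteq V$, where $\gamma>0$. Suppose that:*

- *the query tuple $Q$ is independent of the $S_m$, and the law of each $Q_n$ does not depend on $\theta$;*
- *$Z_n$ is a fixed function of $(Q_n,g_nS_1,\dots,g_nS_M)$, for $1\le n\le N'$;*
- *for each $\theta$, the answers $Z$ and the queries $Q$ determine $\Phi(S_\theta)$.*

*Then there are positive weights $\lambda_l$ summing to $1$, and ratios $\rho_l\in[1,N']$ of balanced groups, such that*
$$\sum_l\lambda_l\rho_l=\frac{\sigma(V)}{\dim V},\qquad\sum_nH(Z_n\mid Q)\ge\gamma\dim V\sum_l\lambda_lf(\rho_l).$$

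**Proof:** We build a filtration of Harder–Narasimhan type [20]. Start from $V_0=0$. While $V_{l-1}\ne V$, choose $V_l\supsetneq V_{l-1}$ to minimize
$$\rho_l=\frac{\sigma(V_l)-\sigma(V_{l-1})}{L_l},\qquad L_l=\dim V_l-\dim V_{l-1}.$$
Minimality implies $\rho_1\le\rho_2\le\cdots$. It also implies that $V_l/V_{l-1}$ is balanced with ratio $\rho_l$, under the induced maps $\bar g_n$ into $g_nV_l/g_nV_{l-1}$.

Clearly $\rho_l\le N'$. The $g_n$ have no common kernel, since $\Phi$ could not be decoded on it, so $\rho_1\ge1$. With $\lambda_l=L_l/\dim V$, the first identity follows by telescoping.

Let $\Sigma_l$ denote all entries of $S_1,\dots,S_M$ modulo $V_l$. For $0\le m\le M$, define
$$H_{m,l}=\sum_nH(Z_n\mid Q,S_{[1:m]},\Sigma_l),\qquad \Delta_{m,l}=H_{m,l}-H_{m,l-1}\ge0 .$$
The $n$th summand depends on the law of the queries only through the law of $Q_n$. So these numbers do not depend on $\theta$. Also $H_{m,0}=0$. We claim that, for every $\theta$,
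$$\Delta_{m,l}\le\rho_l\,I(Z;\Sigma_{l-1}\mid Q,S_{[1:m]},\Sigma_l). \tag{7}$$

Fix the conditioning. The remaining entries are a fixed vector plus a uniform vector $Y$ over $V_l$, and knowing $\Sigma_{l-1}$ amounts to knowing $\bar Y=Y\bmod V_{l-1}$. The answer $Z_n$ is a function of $g_nY$. Given $\bar Y$, the vector $g_nY$ is uniform on the coset $\bar g_n\bar Y$. Hence
$$I(Z_n;\bar Y)=I(Z_n;\bar g_n\bar Y)\le I(Z;\bar g_n\bar Y).$$
Summing over $n$ and applying Lemma 2 proves (7).

Now take $\theta=m\ge1$. Then
$$\begin{aligned}H_{m-1,l}&\ge H(Z\mid Q,S_{[1:m-1]},\Sigma_l)\\&=I(Z;S_m\mid Q,S_{[1:m-1]},\Sigma_l)+H(Z\mid Q,S_{[1:m]},\Sigma_l)\\&\overset{(a)}\ge\gamma\dim V_l+H(Z\mid Q,S_{[1:m]},\Sigma_l)\\&\overset{(b)}\ge\sum_{i\le l}\big(\gamma L_i+\Delta_{m,i}/\rho_i\big).\end{aligned}$$
Step $(a)$ holds because $\Phi(S_m)$ is decodable and has conditional entropy $\dim\Phi(V_l^\tau)$. Step $(b)$ is the chain rule together with (7).

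So the sequence $\Delta_{m-1,l}-\gamma L_l-\Delta_{m,l}/\rho_l$ has nonnegative partial sums in $l$. The weights $\rho_l^{1-m}$ are positive and nonincreasing in $l$. Summation by parts therefore gives
$$\sum_l\rho_l^{1-m}\Delta_{m-1,l}\ \ge\ \gamma\sum_lL_l\rho_l^{1-m}+\sum_l\rho_l^{-m}\Delta_{m,l}.$$
Add these inequalities for $m=1,\dots,M$. Since $\sum_l\Delta_{0,l}=\sum_nH(Z_n\mid Q)$, the proposition follows. ∎

**Reduction to Proposition 1.** Fix a set $\mathcal X$ of $X$ servers. By reusability, every value of $(A,R,B_{[1:M]})$ can occur with every possible query tuple. Decoding is therefore correct on all inputs, and we may restrict the inputs as we wish.

*Linear schemes.* By security, every $A$ is consistent with all shares in $\mathcal X$ being zero. Choose $R$ as a linear function of $A$ so that they are zero. These servers then answer zero. The other $N'$ shares define linear maps $g_n$ on $V=\mathbb F^{d_1\times d_2}$.

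Identify $V\otimes\mathbb F^{d_2\times d_3}$ with $V^\tau$, where $\tau=d_2d_3$, and define $\Phi$ linearly by $\Phi(A\otimes B)=AB$. By bilinearity, $Z_n$ is a linear function of $(g_nS_m)_m$, evaluated at $S_m=A\otimes B_m$. Such tuples span $(V^\tau)^M$. So the linear decoder returns $\Phi(S_\theta)$ for all $S_1,\dots,S_M$.

Given a subgroup $W\subseteq V$, let $W_c$ be the group generated by the columns of its elements. Then $W\subseteq W_c^{d_2}$ and $\Phi(W^\tau)=W_c^{d_3}$. So we may take $\gamma=d_3/d_2$.

*Row-coded schemes with $d_2\ge Md_3$.* Make the same choice of $R$ column by column. This defines maps $g_n$ on $V=\mathbb F^{d_1}$. Take $A=[\,S_1\mid\dots\mid S_M\mid0\,]$ with $\tau=d_3$, and fix each $B_m$ so that $AB_m=S_m$. The answers from $\mathcal X$ are then functions of the queries. Proposition 1 applies with $\Phi$ the identity and $\gamma=d_3$.

**Averaging.** Let $U_n$ and $D_n$ be the contributions of server $n$ to $U$ and $D$. In both cases,
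$$\gamma\dim V=d_1d_3,\qquad H(Z_n\mid Q)\le D_nd_1d_3,\qquad 1\le\frac{\sigma(V)}{\dim V}\le\sum_{n\notin\mathcal X}U_n .$$

Let $\varphi$ be any convex nonincreasing function on $[1,\infty)$ that agrees with $f$ at all ratios in $[1,N']$ of balanced groups. Proposition 1 and Jensen's inequality give
$$\sum_{n\notin\mathcal X}D_n\ge\varphi\Big(\sum_{n\notin\mathcal X}U_n\Big).$$
Averaging over $\mathcal X$ and using convexity again yields $u\ge1$ and $(N'/N)D\ge\varphi(u)$. The choice $\varphi(u)=f(\min\{u,N'\})$ proves the main bound.

**The case $N'\le3$.** It suffices to show that every ratio $\rho\in[1,N']$ of a balanced group $V$ has the form $t/k$ with $t\le N'$. The piecewise linear interpolation, extended by a constant beyond $N'$, is then a valid $\varphi$. Three observations establish this.

1. Suppose $\rho>1$. No nonzero element is killed by all but one of the maps, because the subgroup it generates would violate balance. So $\dim V\le\sigma(V)-\dim g_nV$ for every $n$. Summing over $n$ gives $\rho\ge N'/(N'-1)$.
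2. Suppose $\rho>N'-1$. For the same reason every $g_n$ is injective, so $\rho=N'$.
3. Suppose $N'=3$ and $\rho<2$. For $W=\ker g_1+\ker g_2$ we have
$$2\dim(V/W)\le\sigma(V)-\sigma(W)\le\rho\dim(V/W),$$
so $W=V$. Hence $\dim g_1V+\dim g_2V\le\dim V$. Summing over the three pairs of maps gives $\rho\le3/2$.

The possible ratios therefore lie in $\{1\}$, $\{1,2\}$ and $\{1,\frac32,2,3\}$ for $N'=1,2,3$ respectively. This completes the proof of Theorem 2. ∎

## VI. Conclusions

For linear schemes with a reusable upload, we proved a lower bound on the download cost for every library size. We showed that it is tight at all upload costs considered in [1], at a larger family of rational points, and on an interval when $N-X>32$. For $N\le X+3$, a refinement of the bound gives the whole tradeoff.

The remaining values of $U$ for $N\ge X+4$ are not determined here. The converse does not cover nonlinear encoders, and the index is protected only against individual servers. Like the scheme of [1], ours cuts $A$ into a number of blocks that is exponential in $M$. It would be useful to know how far this number can be reduced at the optimal costs.
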